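# Generalized Penalized Constrained Regression with Deterministic Noisy Features: A Necessary and Sufficient Condition for Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alrashdi, Alazmi and Alrasheedi showed that generalized penalized constrained regression (G-PCR) with i.i.d. Gaussian features is asymptotically described by a scalar Gaussian channel. This paper determines which deterministic feature matrices of bounded norm share that property. Each power of the Gram matrix must be close to a multiple of the identity in the normalized entrywise $\ell_4$-norm, at no prescribed rate. We prove that this condition is both sufficient and necessary. The closest earlier theorem gives only a sufficient condition, which bounds every entry of these differences by $p^{-1/2+o(1)}$. Our sufficiency theorem also covers general limiting spectra and deterministic errors in the features. Asymmetric problems require random column signs. Penalties that are not strictly convex require a restricted injectivity condition, which any fixed amount of Gaussian feature noise guarantees. Applications include tight frames whose coherence vanishes arbitrarily slowly and sparse designs whose degrees grow arbitrarily slowly.

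**Keywords:** penalized regression; noisy features; universality; deterministic design; decoupling

**MSC:** 62J05; 62J07; 60B20; 62E20

## 1. Introduction

### 1.1. Notations and Definitions

Vectors and matrices are sequences indexed by $p$, and limits are taken as $p\to\infty$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. We set $\|A\|_4^4=\sum_{i,j}A_{ij}^4$, so that for a $p\times p$ matrix
$$\|A\|_4^4\le\|A\|^2\|A\|_F^2\le p\|A\|^4. \tag{1}$$

The following terms are used throughout.

- A possibly random matrix is **bounded** if its operator norm is at most a deterministic constant independent of $p$.
- A bounded $p\times p$ matrix $A$ is **flat** if $\mathbb E\|A\|_4^4=o(p)$, and **negligible** if $\mathbb E\|A\|_F^2=o(p)$. Negligible matrices are flat, and they stay negligible when multiplied by bounded matrices.
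- A finite family of bounded deterministic $p\times p$ matrices is **diffuse** if, for every polynomial $Q$ in these matrices and their transposes, there is a number $\tau(Q)$ such that $Q-\tau(Q)I$ is flat.

Necessarily $\tau(Q)=\lim p^{-1}\operatorname{tr}Q$. By (1), the last property extends to the algebra $\mathcal A$ of matrices that such polynomials approximate in operator norm, uniformly in $p$. A bounded deterministic matrix whose largest entry in absolute value tends to zero is flat.

### 1.2. Motivation

Theorem 1 of [1] describes the G-PCR estimate by a proximal operator applied to the target plus Gaussian noise. Its proof uses the convex Gaussian min–max theorem [2], so it needs i.i.d. Gaussian features. Section 6 of [1] reports that the formula also fits other random designs and several fixed data matrices. Similar observations have long been made for structured sensing matrices [3,4]. We ask exactly which fixed matrices obey such a formula.

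### 1.3. Summary of Contributions and Related Work

Sharp results for Gaussian designs include [2,5]. They have been extended to independent non-Gaussian entries [6,7], to non-Gaussian samples [8], and to certain dependent samples [9]. For rotationally invariant designs, scalar formulas were predicted in [10] and established for convex penalties in, for example, [11,12]. All of these works use random features.

The closest result is due to Dudeja, Sen and Lu [13], building on [14]. They treat strongly convex problems with a bounded deterministic design and random column signs. They assume that the Gram matrix $J$ satisfies
$$\max_{i,j}\big|(J^m)_{ij}-p^{-1}\operatorname{tr}(J^m)\delta_{ij}\big|=O(p^{-1/2+\delta})\quad\text{for all }m\ge1,\ \delta>0. \tag{2}$$
Wang, Zhong and Fan [15] use off-diagonal bounds of the same order for message passing algorithms. Gorini et al. [16] study first-order methods on deterministic matrices through limits of graph polynomials.

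This paper makes the following contributions.

- Theorem 1 replaces (2) by diffuseness, an averaged condition with no rate. It allows the observed and true features to differ deterministically, and it does not require strong convexity.
- Theorem 2 shows that, under the error model of [1], diffuseness is also necessary. In fact, if the scalar formula is correct for ridge regression with two particular priors, then it is correct for every problem covered by Theorem 1.
- Corollary 2 characterizes the bounded designs for which the formula of [1] holds unchanged. It contains [1, Theorem 1] as a special case.

Several ingredients are borrowed. Our iteration is that of orthogonal and vector approximate message passing [17,18], started at stationarity as in [19]. The passage from an iterate to a minimizer follows the strategy of [5]. Lemma A2 is a standard Malliavin–Stein argument [20].

The main new step is Lemma A1, which replaces the combinatorial expansions of [13–15] by a short induction. It is related to freeness results for independent diagonal entries [21,22], and to the exactness of the coherent potential approximation in high dimension [23]. Here the diagonal entries may be dependent.

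## 2. Problem Setup

### 2.1. Dataset Model

The response is
$$y=X\theta_0+\epsilon\in\mathbb R^n,$$
and the statistician observes $y$ and a noisy copy $\widehat X=X+E$ of the $n\times p$ matrix $X$. Both matrices are deterministic unless stated otherwise. Random matrices independent of $(\theta_0,\epsilon)$ are covered by conditioning. We put $J=\widehat X^\top\widehat X$.

### 2.2. Generalized Penalized Constrained Regression (G-PCR)

Let $\widetilde{\mathcal P}:\mathbb R\to\mathbb R$ be convex and let $\alpha\ge0$. Let $\mathbb V=[-L,U]\cap\mathbb R$, where $L,U\in[0,\infty]$ and $L+U>0$. The estimate is any measurable choice
$$\widehat\theta\in\arg\min_{\theta\in\mathbb V^p}\ \|\widehat X\theta-y\|^2+\alpha\sum_{j=1}^p\widetilde{\mathcal P}(\theta_j). \tag{3}$$
We write $f=\frac\alpha2\widetilde{\mathcal P}$ on $\mathbb V$ and $f=+\infty$ elsewhere.

### 2.3. Main Assumptions

**Assumption 1 (Target and noise).** The entries of $\theta_0$ are i.i.d. copies of $\Theta_0$, with $\sigma_\theta^2=\mathbb E\Theta_0^2\in(0,\infty)$. Independently, $\epsilon\sim\mathsf N(0,\sigma_\epsilon^2I_n)$ with $\sigma_\epsilon>0$.

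**Assumption 2 (Features).** The matrices $\widehat X$ and $X$ are bounded, and $\{J,\widehat X^\top X\}$ is diffuse. The limiting spectral law $\nu$ of $J$ is not $\delta_0$.

**Assumption 3 (Centering).** One of the following holds.

- (i) $\mathbb E\Theta_0=\mathbb E\widehat\Theta=0$, with $\widehat\Theta$ defined in (5) below. This is automatic if $\Theta_0$ is symmetric and $f$ is even.
- (ii) The matrices used in the model and in (3) are $XS$ and $\widehat XS$, where $S$ is an independent diagonal matrix of i.i.d. uniform signs.

**Assumption 4 (Well-posedness).** One of the following holds.

- (i) $f$ is strongly convex.
- (ii) $\mathbb V$ is bounded and $f$ is strictly convex on $\mathbb V$.
- (iii) $\mathbb V$ is bounded and $\widehat X$ has *restricted injectivity*: for each $\rho<1-\nu(\{0\})$, every sequence $d\in[-1,1]^p$ with at most $\rho p$ nonzero entries and $\|\widehat Xd\|^2=o(p)$ satisfies $\|d\|^2=o(p)$.

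## 3. Sharp Asymptotics

### 3.1. The Scalar System

For $\lambda>0$, define
$$G=(J+\lambda I)^{-1},\qquad g=\int\frac{\nu(dx)}{x+\lambda},\qquad c=1-\lambda g\in(0,1),\qquad k=\frac cg,$$
and
$$\beta=\frac{\tau(G\widehat X^\top X)}c,\quad M=\frac{G/g-I}{c},\quad B=\frac{G\widehat X^\top X}{c}-\beta I,\quad N=\frac{\sigma_\epsilon G\widehat X^\top}{c}. \tag{4}$$
Then $M$, $B$ and $NN^\top$ lie in $\mathcal A$, and $\tau(M)=\tau(B)=0$.

Let $\eta(u)=\arg\min_\theta\{\frac k2(\theta-u)^2+f(\theta)\}$. In the notation of [1], this is $\operatorname{prox}_{\widetilde{\mathcal P}}(u;\alpha/(2k),-L,U)$. For $t>0$ and $H\sim\mathsf N(0,1)$ independent of $\Theta_0$, set
$$Y=\beta\Theta_0+tH,\qquad\widehat\Theta=\eta(Y),\qquad F=\widehat\Theta-cY. \tag{5}$$
The scalar system for $(\lambda,t)\in(0,\infty)^2$ is
$$\mathbb E\eta'(Y)=c, \tag{6}$$
$$t^2=\tau(M^2)\,\mathbb EF^2+2\tau(MB^\top)\,\mathbb E[F\Theta_0]+\tau(BB^\top)\,\sigma_\theta^2+\tau(NN^\top). \tag{7}$$

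**Proposition 1** (Existence)**.** *Under Assumptions 1 and 2, let $\mathbb V$ be bounded. If $\nu(\{0\})=0$, or if $f$ has a unique minimizer, then (6)–(7) has a solution.*

**Proof.** See Appendix B.1. □

In particular, a solution exists for the box-constrained LASSO, ridge and elastic net with any $\alpha>0$.

### 3.2. High-Dimensional Performance Evaluation

**Theorem 1** (General Performance Metric)**.** *Let $(\lambda,t)$ solve (6)–(7), and let Assumptions 1–4 hold. Then, for every continuous $\psi$ with $|\psi(a,b)|\le C(1+a^2+b^2)$,*
$$\frac1p\sum_{j=1}^p\psi(\widehat\theta_j,\theta_{0,j})\xrightarrow{P}\mathbb E\,\psi(\widehat\Theta,\Theta_0). \tag{8}$$
*The conclusion is unchanged if $y$ is perturbed by a vector of norm $o_P(\sqrt p)$.*

**Proof.** See Appendix A.3. □

For bounded $\mathbb V$, truncation in $\theta_{0,j}$ extends (8) to every continuous $\psi$ for which $\sup_{a\in\mathbb V}|\psi(a,\Theta_0)|$ is integrable.

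**Corollary 1** (Prediction Risk and Similarity)**.** *In the setting of Theorem 1,*
$$\frac{\|\widehat\theta-\theta_0\|^2}p\xrightarrow{P}\mathsf R:=\mathbb E(\widehat\Theta-\Theta_0)^2,\qquad\frac{\widehat\theta^\top\theta_0}{\|\widehat\theta\|\|\theta_0\|}\xrightarrow{P}\frac{\mathbb E[\widehat\Theta\Theta_0]}{\sigma_\theta(\mathbb E\widehat\Theta^2)^{1/2}}.$$

**Proof.** Apply (8) to $a^2$, $ab$ and $b^2$. □

**Remark 1** (Role of Centering)**.** Assumption 3 cannot be omitted. Take $X=\widehat X$, a centered prior, $\mathbb V=\mathbb R$ and $f(\theta)=\lambda\theta^2/2-\theta$. Then $\mathbb E\widehat\Theta=g$. Replacing the design by $\widehat X(I-\mathbf 1\mathbf 1^\top/p)$ preserves Assumption 2 and $\nu$. However, the expected average of $\widehat\theta$ becomes $1/\lambda\ne g$.

We next consider the error model of [1], in which $X=\widehat X-E$ and $E$ is independent with i.i.d. $\mathsf N(0,\sigma_e^2/p)$ entries. Put
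$$\sigma^2=\sigma_\epsilon^2+\sigma_e^2\sigma_\theta^2,\qquad g_2=\int(x+\lambda)^{-2}\nu(dx).$$
The **$\nu$-prediction** is the limit (8) with $\beta=1$, where $(\lambda,t)$ solves (6) and
$$k^2g_2t^2=(g_2/g^2-1)\,\mathsf R+\sigma^2(g-\lambda g_2). \tag{9}$$
It depends on the design only through $\nu$. For unconstrained ridge regression, $f(\theta)=\lambda\theta^2/2$, the solution with this $\lambda$ is
$$\widehat\Theta=c(\Theta_0+tH),\qquad c^2t^2=(g_2/g^2-1)(1-c)^2\sigma_\theta^2+\sigma^2(g-\lambda g_2). \tag{10}$$

**Theorem 2** (Characterization)**.** *Consider this error model under Assumption 1, with any bounded deterministic $\widehat X$. Let $\nu\neq\delta_0$ be a compactly supported law on $[0,\infty)$. The following are equivalent.*

*(a) For every $m\ge1$,*
$$\frac1p\sum_{i,j}\Big|(J^m)_{ij}-\delta_{ij}\int x^m\,\nu(dx)\Big|^4\longrightarrow0. \tag{11}$$

*(b) The $\nu$-prediction holds for every prior, penalty, box and solution of (6), (9) that satisfy Assumptions 3 and 4.*

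*(c) The prediction (10) holds for unconstrained ridge regression at every $\lambda>0$, for both the uniform prior on $\{\pm1\}$ and the uniform prior on $[-\sqrt3,\sqrt3]$.*

**Proof.** See Appendix A.4. □

**Corollary 2** (Range of the Gaussian Formula)**.** *Let $n/p\to\zeta\in(0,\infty)$ and $\kappa=1-\sigma_e^2>0$. Let $\nu_{\rm MP}$ be the Marchenko–Pastur limit of $J$ for i.i.d. $\mathsf N(0,\kappa/p)$ features. The $\nu_{\rm MP}$-prediction coincides with Equations (12)–(13) of [1], with $q_\star>0$, under the substitution*
$$t=\frac1{\gamma_\star\sqrt{\zeta\kappa}},\qquad k=\frac{q_\star\gamma_\star\kappa\sqrt\zeta}2. \tag{12}$$
*Hence that formula holds for a bounded deterministic design, in the sense of Theorem 2(b), if and only if (11) holds with $\nu=\nu_{\rm MP}$.*

**Proof.** See Appendix A.5. □

## 4. Structured and Noisy Designs

### 4.1. Tight Frames and Partial Fourier Matrices

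Suppose that $\widehat X\widehat X^\top=I_n$ and $n/p\to\zeta\in(0,1)$. Then $J^m=J$, so (11) says only that $J-\zeta I$ is flat. It therefore suffices that the columns have equal norms and that their coherence tends to zero. Condition (2) requires coherence $p^{-1/2+o(1)}$, which is essentially the smallest possible.

For real Fourier measurements on a symmetric frequency set $\mathcal K\subset\mathbb Z/p\mathbb Z$, the matrix $J$ is circulant. The prediction for $\nu=(1-\zeta)\delta_0+\zeta\delta_1$ then holds if and only if
$$\max_{l\ne0}\Big|\frac1p\sum_{m\in\mathcal K}e^{2\pi\mathrm iml/p}\Big|\longrightarrow0.$$

### 4.2. Sparse Designs

Take a biregular bipartite graph with row degree $d\to\infty$, column degree $dn/p\sim\zeta d$, and girth tending to infinity. Put weights $\pm\sqrt{\kappa/d}$ on its edges, using any signing for which $\widehat X$ is bounded. Such signings exist by [24].

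For fixed $m$ and large $p$, the entries of $J^m$ count weighted walks in a tree. The diagonal entries converge to the moments of $\nu_{\rm MP}$. A walk of length $2m$ between distinct columns takes at most $m-1$ steps away from its endpoint, so the off-diagonal entries are $O(1/d)$. Thus Corollary 2 applies however slowly $d$ grows.

### 4.3. Additive Gaussian Feature Noise

**Proposition 2** (Noisy Features)**.** *Let $X$ be bounded with $\{X^\top X\}$ diffuse, and let $n/p\to\zeta\in(0,\infty)$. Let $\widehat X=X+E$, where $E$ has i.i.d. $\mathsf N(0,\sigma_e^2/p)$ entries and $\sigma_e>0$. Then Assumption 2 and restricted injectivity hold almost surely.*

**Proof.** See Appendix B.2. □

For noisy versions of the diffuse designs above, Assumption 4 therefore holds for every convex penalty on a bounded box, including the $\ell_1$-norm. Taking $X=0$ shows that a Gaussian matrix satisfies (11) and restricted injectivity. Its law is invariant under column signs, so Corollary 2 recovers [1, Theorem 1].

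### 4.4. Correlated Features

Suppose that a positive fraction of the columns each have a partner column whose inner product with them stays away from zero. Then (11) fails at $m=1$. By Theorem 2, every $\nu$-prediction is wrong for some ridge problem on this design.

## 5. Conclusions

Among bounded designs, and under the error model of [1], condition (11) is exactly what the scalar description of the G-PCR requires. For deterministic feature errors, we have proved sufficiency only. We have not addressed rates of convergence or designs of unbounded norm. It also remains open whether restricted injectivity can be dropped for the LASSO.

## Appendix A. Proof of the Main Results

### Appendix A.1. Main Analysis Framework: Alternating Words

Let $\Omega$ be a standard Gaussian vector and $\Omega'$ an independent copy. Put $\Omega_r=r\Omega+\sqrt{1-r^2}\,\Omega'$. For Lipschitz functions $u$ and $v$, we use the Gaussian covariance identity [20] and the $L^q$ Poincaré inequality [25]:
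$$\operatorname{Cov}(u(\Omega),v(\Omega))=\int_0^1\mathbb E\langle\nabla u(\Omega_r),\nabla v(\Omega)\rangle\,dr,\qquad\mathbb E|u-\mathbb Eu|^q\le C_q\mathbb E\|\nabla u\|^q. \tag{A1}$$
Here $q\ge2$, and $C_q$ does not depend on the dimension. Both statements also hold for polynomials.

Call $D=\operatorname{diag}(d(\Omega))$ **admissible** if it is bounded and $d$ is Lipschitz for the Euclidean norms, uniformly in $p$. Products of admissible matrices are admissible. An **alternating word** of length $m\ge1$ is a product
$$W=A_1D_1A_2\cdots D_{m-1}A_m,$$
where the $A_i$ are deterministic and flat, and the $D_i$ are admissible with $\mathbb ED_i=0$. No independence is assumed among the $D_i$ or their entries.

**Lemma A1.** *Let $W$ be an alternating word.*

*(i) $W$ is flat.*

*(ii) If $D_0$ and $D_m$ are admissible and $\mathbb ED_0=0$, then $\mathbb E[D_0WD_m]$ is negligible.*

**Proof.** Statement (i) holds for $m=1$ by definition. Assume (i) for all lengths up to $m$. We prove (ii) for length $m$, and then (i) for length $m+1$.

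For $1\le s\le m$, factor $WD_m=W_sD_sV_s$, where $W_s=A_1D_1\cdots A_s$ and $V_s$ is bounded. The product of Jacobians $\Gamma_s=\nabla d_0(\Omega_r)\nabla d_s(\Omega)^\top$ is a bounded $p\times p$ matrix. The $(i,j)$ entry of $\mathbb E[D_0WD_m]$ is $\operatorname{Cov}(d_{0,i},(WD_m)_{ij})$. By (A1) and the product rule,
$$\mathbb E[D_0WD_m]=\sum_{s=1}^m\int_0^1\mathbb E\big[(\Gamma_s\circ W_s)V_s\big]\,dr.$$
By Cauchy–Schwarz and (1),
$$\mathbb E\|\Gamma_s\circ W_s\|_F\le\mathbb E\big[\|\Gamma_s\|_4\|W_s\|_4\big]\le Cp^{1/4}\,\mathbb E\|W_s\|_4=o(\sqrt p).$$
This proves (ii).

Now let $W$ have length $m+1$. Its mean $A_1\mathbb E[D_1A_2\cdots A_{m+1}]$ is negligible by (ii). Factor $W=W_sD_sV_s$ for $1\le s\le m$. Since each $d_s$ is Lipschitz,
$$\|\nabla W_{ij}\|^2\le C\sum_s\sum_l(W_s)_{il}^2(V_s)_{lj}^2=C\sum_s\big[(W_s\circ W_s)(V_s\circ V_s)\big]_{ij}.$$
Apply (A1) with $q=4$ and sum over $i,j$. Schur's bound $\|V_s\circ V_s\|\le\|V_s\|^2$ gives
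$$\mathbb E\|W-\mathbb EW\|_4^4\le C\sum_s\mathbb E\|W_s\circ W_s\|_F^2=C\sum_s\mathbb E\|W_s\|_4^4=o(p).$$
Hence $W$ is flat. □

We say that a convergence holds **for most $j$** if it holds uniformly outside a deterministic set of $o(p)$ indices.

**Lemma A2.** *Let $Z_1(\Omega),\dots,Z_p(\Omega)$ be uniformly Lipschitz vectors of fixed dimension, with $\sum_j\|\mathbb EZ_j\|^2=o(p)$. Suppose that for each $r\in[0,1]$ there is a constant matrix $\Sigma(r)$ with*
$$\frac1p\sum_j\mathbb E\big\|\nabla Z_j(\Omega)\nabla Z_j(\Omega_r)^\top-\Sigma(r)\big\|\to0.$$
*Then, for most $j$, $Z_j$ converges in law and in all moments to $\mathsf N(0,\Sigma)$, where $\Sigma=\int_0^1\Sigma(r)\,dr$.*

**Proof.** Let $e_j$ be the integral over $r$ of the $j$th expectation. By dominated convergence and Markov's inequality, $e_j+\|\mathbb EZ_j\|\to0$ for most $j$. For a fixed vector $x$, let $\phi_j$ be the characteristic function of $x^\top(Z_j-\mathbb EZ_j)$. By (A1),
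$$|\phi_j'(s)+s\,x^\top\Sigma x\,\phi_j(s)|\le|s|\,\|x\|^2e_j.$$
Solving this differential inequality gives convergence in law. The second part of (A1) gives uniform integrability of all powers. □

### Appendix A.2. An Approximate Fixed Point

Let $h,\omega\in\mathbb R^p$ and $\xi\in\mathbb R^n$ be independent standard Gaussian vectors, and put $\Omega=(h,\omega,\xi)$. Scalar functions act coordinatewise. In scalar expectations, $F$ is evaluated at $(tH,\omega_1)$ and $\varphi$ at $\omega_1$, with $H$ independent of $\omega_1$.

**Proposition A1.** *Let $M,B,NN^\top\in\mathcal A$, with $\tau(M)=\tau(B)=0<\tau(NN^\top)$. Let $F:\mathbb R^2\to\mathbb R$ be measurable and uniformly Lipschitz in its first argument. Let $F$ and $\varphi$ be square integrable. Assume that*
$$\mathbb E\varphi=\mathbb EF=\mathbb E\partial_1F=0,\qquad\vartheta:=\tau(MM^\top)\,\mathbb E(\partial_1F)^2<1,$$
$$t^2=\tau(MM^\top)\mathbb EF^2+2\tau(MB^\top)\mathbb E[F\varphi]+\tau(BB^\top)\mathbb E\varphi^2+\tau(NN^\top). \tag{A2}$$
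*Then, for each $\delta>0$, there is a random vector $a\in\mathbb R^p$ such that*
$$\limsup\frac1p\mathbb E\|a-MF(a,\omega)-B\varphi(\omega)-N\xi\|^2\le\delta, \tag{A3}$$
$$\frac1p\sum_j\Psi(a_j,\omega_j)\to\mathbb E\Psi(tH,\omega_1)\quad\text{in }L^1. \tag{A4}$$
*Here $\Psi$ is any measurable function that is continuous in its first argument and satisfies $|\Psi(x,w)|\le Cx^2+\Psi_0(w)$ with $\mathbb E\Psi_0(\omega_1)<\infty$.*

**Proof.** Until Step 5, assume that $F$ and $\varphi$ are smooth, with bounded first and second derivatives. Define
$$a^0=th,\qquad b^l=F(a^l,\omega),\qquad a^{l+1}=Mb^l+B\varphi(\omega)+N\xi.$$
Each $a^l$ is Lipschitz in $\Omega$, uniformly in $p$. Put $z_j^l=(\omega_j,a_j^0,\dots,a_j^l)$. We prove the following by induction on $l$.

> $(\mathrm H_l)$ We have $\|\mathbb Ea^i\|^2=o(p)$ for $i\le l$. For each $r\in[0,1]$, the pair $(z_j^l(\Omega),z_j^l(\Omega_r))$ converges for most $j$ to a centered Gaussian law that does not depend on $j$. In the limit $(\bar\omega,\bar a^0,\dots,\bar a^l)$ of $z^l_j$, each $\bar a^i$ has variance $t^2$ and is independent of $\bar\omega$.

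The case $l=0$ is immediate. Assume $(\mathrm H_l)$ and fix $r$. A tilde denotes evaluation at $\Omega_r$.

*Step 1: Jacobians.* Call a diagonal matrix *local* if its $j$th entry is a fixed bounded Lipschitz function of $(z_j^l,\tilde z_j^l)$. A local matrix is admissible as a function of $(\Omega,\Omega')$. By $(\mathrm H_l)$, its mean is a scalar matrix plus a negligible matrix. The matrices
$$T_i=\operatorname{diag}\partial_1F(a^i,\omega),\qquad R_i=\operatorname{diag}\partial_2F(a^i,\omega),\qquad R=\operatorname{diag}\varphi'(\omega)$$
are local for $i\le l$. Since $\mathbb E\partial_1F=0$, the matrix $\mathbb ET_i$ is negligible. Thus $T_i$ may be centered in any bounded product at a negligible cost.

For $i\le m\le l+1$, let $\Lambda_{m,i}=MT_{m-1}\cdots MT_i$, with $\Lambda_{m,m}=I$. The chain rule gives
$$\partial_ha^m=t\Lambda_{m,0},\qquad\partial_\xi a^m=\sum_{i=1}^m\Lambda_{m,i}N,\qquad\partial_\omega a^m=\sum_{i=1}^m\Lambda_{m,i}(MR_{i-1}+BR). \tag{A5}$$
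We claim that, for $m,m'\le l+1$,
$$K_{m,m'}:=\nabla a^m(\Omega)\nabla a^{m'}(\Omega_r)^\top=\text{scalar}\cdot I+\sum WD+\sum DW+\text{negligible}. \tag{A6}$$
Both sums are finite, each $W$ is an alternating word, and each $D$ is admissible.

By (A5), $K_{m,m'}$ is a sum of terms of two types, in which $\Lambda$ and $\tilde\Lambda$ may have different lengths:

1. $\Lambda A\tilde\Lambda^\top$, with $A\in\mathcal A$.
2. $\Lambda A_1DA_2^\top\tilde\Lambda^\top$, with $A_1,A_2\in\{M,B\}$ and $D$ local.

We reduce these terms modulo negligible matrices. In type 2, the centered part of $D$ gives an alternating word. Its scalar part gives type 1 with $A=A_1A_2^\top$.

In type 1, the flat matrix $A-\tau(A)I$ gives an alternating word, and $\tau(A)\Lambda\tilde\Lambda^\top$ remains. If both products are empty, this remainder is scalar. If exactly one is empty, it has the form $WD$ or $DW$. Otherwise it is of type 2, with $D=T_i\tilde T_{i'}$ and both products shortened. The reduction therefore terminates, which proves (A6).

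*Step 2: Gaussian limit.* By $(\mathrm H_l)$ and $\mathbb EF=0$, we have $\mathbb Eb_j^l\to0$ for most $j$. Also $|\mathbb Eb_j^l|\le C(1+|\mathbb Ea_j^l|)$ for every $j$. Hence $\|\mathbb Eb^l\|^2=o(p)$ and $\|\mathbb Ea^{l+1}\|^2=o(p)$.

By Lemma A1(i), $K_{m,m'}$ is scalar plus flat, and $\partial_\omega a^m$ is flat. Taking diagonal entries verifies the hypothesis of Lemma A2 for $z_j^{l+1}$, with zero limiting covariance between $\omega_j$ and the iterates.

For the pair $(z_j^{l+1}(\Omega),z_j^{l+1}(\Omega_r))$, apply Lemma A2 on the space $(\Omega,\Omega')$, with interpolation parameter $r'$. The diagonal blocks of its Jacobian product are those just treated, at correlation $r'$. The off-diagonal blocks are $r$ times those at correlation $rr'$. This proves $(\mathrm H_{l+1})$, except for the variance of $\bar a^{l+1}$.

*Step 3: Covariances.* For $i,i'\le l$, identity (A1) gives
$$\operatorname{Cov}(b^i,b^{i'})=\int_0^1\mathbb E\Big[T_iK_{i,i'}\tilde T_{i'}+T_i(\partial_\omega a^i)\tilde R_{i'}+R_i(\widetilde{\partial_\omega a^{i'}})^\top\tilde T_{i'}+R_i\tilde R_{i'}\Big]dr.$$
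Insert (A5) and (A6). Up to negligible matrices, each term is either local or of the form $T_iWD$ or $DW\tilde T_{i'}$. The last two forms have negligible means, by Lemma A1(ii) and its transpose. By dominated convergence in $r$, the covariance is scalar plus negligible. Taking traces identifies the scalar as $\mathbb E[F_iF_{i'}]$, where $F_i=F(\bar a^i,\bar\omega)$.

The same argument shows that $\operatorname{Cov}(b^i,\varphi(\omega))-\mathbb E[F\varphi]I$ is negligible. Gaussian integration by parts gives
$$\mathbb E[b^i(N\xi)^\top]=\sum_{s=1}^i\mathbb E[T_i\Lambda_{i,s}NN^\top].$$
This is negligible as well: split $NN^\top$ into its scalar and flat parts, and use Lemma A1(ii) and the negligibility of $\mathbb ET_i$.

The normalized trace of $\operatorname{Cov}(a^{i+1},a^{i'+1})$ now yields
$$\mathbb E[\bar a^{i+1}\bar a^{i'+1}]=\tau(MM^\top)\mathbb E[F_iF_{i'}]+2\tau(MB^\top)\mathbb E[F\varphi]+\tau(BB^\top)\mathbb E\varphi^2+\tau(NN^\top). \tag{A7}$$
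By (A2), $\bar a^{l+1}$ has variance $t^2$. The induction is complete.

*Step 4: Contraction.* By (A7), for $l\ge1$,
$$\mathbb E(\bar a^{l+1}-\bar a^l)^2=\tau(MM^\top)\,\mathbb E(F_l-F_{l-1})^2\le\vartheta\,\mathbb E(\bar a^l-\bar a^{l-1})^2.$$
For the inequality, expand $F$ in Hermite polynomials of its first argument, and use $1-x^m\le m(1-x)$ for $x\in[-1,1]$. It follows that
$$\lim\frac1p\mathbb E\|a^{l+1}-a^l\|^2\le4t^2\vartheta^l.$$
Thus $a=a^l$ satisfies (A3) for large $l$.

For bounded Lipschitz $\Psi$, (A4) follows from $(\mathrm H_l)$ and the variance bound $O(1/p)$ given by (A1). For general $\Psi$, the variables $a_j^2$ are uniformly integrable on average over $j$, so we may cut off to $|x|\le x_0$. The map $w\mapsto\Psi(\cdot,w)\in C[-x_0,x_0]$ can then be approximated in Gaussian $L^1$ by maps that are jointly bounded and Lipschitz. Each $\omega_j$ is exactly standard Gaussian, so the approximation error is uniform in $p$. This proves (A4).

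*Step 5: Removing smoothness.* Choose smooth compactly supported $F^\circ$ and $\varphi^\circ$ such that $F^\circ$, $\partial_1F^\circ$ and $\varphi^\circ$ are close in Gaussian $L^2$ to $F$, $\partial_1F$ and $\varphi$. Restore the three centering conditions by subtracting a small affine function of the first argument from $F^\circ$, and a small constant from $\varphi^\circ$. Restore (A2) by replacing $N$ with $(1+e)N$ for a small number $e$. The inequality $\vartheta<1$ persists.

Run the iteration for these data. At $a=a^l$, the residual in (A3) equals
$$(a^l-a^{l+1})+M(F^\circ-F)(a^l,\omega)+B(\varphi^\circ-\varphi)(\omega)+eN\xi.$$
The second term is controlled by (A4) with $\Psi=(F^\circ-F)^2$. Choose first the approximation and then $l$. □

### Appendix A.3. General Performance Metric: Proof of Theorem 1

*Step 1: An approximate stationary point.* Under Assumption 3(i), set $S=I$. Represent $(S_{jj},\theta_{0,j})$ as a measurable function $(s(\omega_j),\theta(\omega_j))$ of one standard Gaussian variable, and write $\epsilon=\sigma_\epsilon\xi$. Put
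$$F_*(u)=\eta(u)-cu,\qquad F(x,w)=s(w)\,F_*\big(\beta\theta(w)+s(w)x\big),\qquad\varphi(w)=s(w)\theta(w).$$
Assumption 3 gives $\mathbb E\varphi=\mathbb EF=0$. Equations (6) and (7) give $\mathbb E\partial_1F=0$ and (A2).

Since $0\le\eta'\le1$ and $\mathbb E\eta'(Y)=c$, we have $\mathbb E(\partial_1F)^2\le c(1-c)$. Since $\nu\ne\delta_0$, we have $\lambda g_2<g$, and so
$$\tau(M^2)=\frac{g_2/g^2-1}{c^2}<\frac1{c(1-c)}. \tag{A8}$$
Thus $\vartheta<1$, and Proposition A1 applies.

Let $\delta\to0$ sufficiently slowly with $p$, and set $u=\beta\theta_0+Sa$. From now on, $\widehat X$, $J$, $G$ and $M$ refer to the design with its signs included. By (A4), the empirical law of $(u_j,\theta_{0,j})$ converges in probability to the law of $(Y,\Theta_0)$, in quadratic Wasserstein distance. By (A3),
$$e:=u-MF_*(u)-c^{-1}G\widehat X^\top y\qquad\text{satisfies}\qquad\|e\|=o_P(\sqrt p).$$
An $o_P(\sqrt p)$ perturbation of $y$ preserves this bound.

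Define $\theta^*=\eta(u)$ and $v=k(u-\theta^*)$, so that $v_j\in\partial f(\theta^*_j)$. Since $1/g=\lambda+k$, we have $F_*(u)/g=\lambda\theta^*-v$. Therefore
$$c(J+\lambda I)e=J\theta^*-\widehat X^\top y+v.$$
Let $d=\widehat\theta-\theta^*$, and define
$$\mathcal B(\theta;x)=f(\theta)-f(\eta(x))-k(x-\eta(x))(\theta-\eta(x))\ge0.$$
Comparing the objective (3) at $\widehat\theta$ and at $\theta^*$ gives
$$\frac12\|\widehat Xd\|^2+\sum_j\mathcal B(\widehat\theta_j;u_j)\le C\|e\|\,\|d\|. \tag{A9}$$

*Step 2: Closeness to every minimizer.* The vector $\theta^*$ satisfies (8), so it remains to prove $\|d\|^2=o_P(p)$. By passing to subsequences, we may assume that the convergences in Step 1 hold almost surely.

Under Assumption 4(i), the sum in (A9) is at least a constant times $\|d\|^2$, and the claim follows.

Otherwise $\mathbb V$ is bounded, so both terms on the left of (A9) are $o(p)$. Let $\mathcal I$ be the set of $x$ such that $\mathcal B(\theta;x)=0$ for some $\theta\ne\eta(x)$. For $\delta,\delta'>0$, the set
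$$\{x:\ \mathcal B(\theta;x)\le\delta'\text{ for some }\theta\in\mathbb V\text{ with }|\theta-\eta(x)|\ge\delta\}$$
is closed. As $\delta'\downarrow0$, it decreases to a subset of $\mathcal I$. Only $o(p)$ indices have $\mathcal B(\widehat\theta_j;u_j)>\delta'$. The portmanteau theorem therefore gives
$$\limsup\frac1p\#\{j:|d_j|\ge\delta\}\le\mathbb P(Y\in\mathcal I). \tag{A10}$$
Under Assumption 4(ii), $\mathcal I$ is empty, and the claim follows.

In general, $\mathcal I$ is a countable union of intervals, one for each maximal interval on which $f$ is affine. We have $\eta'=1$ in their interiors. Since $Y$ has a density,
$$\mathbb P(Y\in\mathcal I)\le\mathbb E\eta'(Y)=c=\int\frac x{x+\lambda}\,\nu(dx)<1-\nu(\{0\}).$$
Let $\delta\to0$ slowly in (A10), and obtain $d'$ from $d$ by setting to zero the entries with $|d_j|<\delta$. Then $d'$ has bounded entries, at most $(c+o(1))p$ of which are nonzero. Moreover, $\|d-d'\|^2$ and $\|\widehat Xd'\|^2$ are $o(p)$. Assumption 4(iii) gives $\|d'\|^2=o(p)$, and hence $\|d\|^2=o(p)$. □

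### Appendix A.4. Characterization: Proof of Theorem 2

Given $\theta_0$ and any signs, $y-\widehat X\theta_0$ is centered Gaussian with covariance $(\sigma_\epsilon^2+\sigma_e^2\|\theta_0\|^2/p)I$. Thus
$$y=\widehat X\theta_0+\sigma\xi+o_P(\sqrt p), \tag{A11}$$
where $\xi$ is an independent standard Gaussian vector.

*(a) implies (b).* Apply Theorem 1 with $X=\widehat X$ and noise level $\sigma$. Since $GJ=I-\lambda G$,
$$\beta=1,\qquad B=-(1-c)M,\qquad\tau(NN^\top)=\sigma^2(g-\lambda g_2)/c^2.$$
By (6) and Gaussian integration by parts, $\mathbb E[H\widehat\Theta]=ct$. Hence
$$\mathbb E\big(F-(1-c)\Theta_0\big)^2=\mathbb E(\widehat\Theta-\Theta_0-ctH)^2=\mathsf R-c^2t^2.$$
With the identity in (A8), Equation (7) becomes (9).

*(b) implies (c).* These ridge problems satisfy Assumptions 3(i) and 4(i).

*(c) implies (a).* Fix $\lambda>0$ and put $A=I-\lambda G$. Dropping the remainder in (A11) does not change the limiting empirical law, so we may take
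$$\widehat\theta=A\theta_0+\sigma G\widehat X^\top\xi.$$
Its coordinates are uniformly sub-Gaussian under both priors. All expected empirical moments therefore converge to those given by (10). The mixed second moment gives $p^{-1}\operatorname{tr}A\to c$.

Let $\mathfrak c_4$ be the fourth cumulant of the prior. Then
$$\mathbb E\widehat\theta_j^4=3\operatorname{Var}(\widehat\theta_j)^2+\mathfrak c_4\sum_lA_{jl}^4,\qquad\mathbb E\widehat\Theta^4=3\operatorname{Var}(\widehat\Theta)^2+\mathfrak c_4c^4.$$
The two priors have the same variance and different $\mathfrak c_4$. Subtracting their limits gives $p^{-1}\|A\|_4^4\to c^4$.

For every real $x$,
$$x^4-c^4-4c^3(x-c)-\tfrac13(x-c)^4=\tfrac23(x-c)^2(x+2c)^2\ge0.$$
Applying this to the diagonal entries of $A$ yields
$$\tfrac13\|A-cI\|_4^4\le\|A\|_4^4-pc^4-4c^3(\operatorname{tr}A-pc)=o(p).$$
Thus $G-gI$ is flat for every $\lambda>0$. The functions $x\mapsto(x+\lambda)^{-1}$ span a dense subspace of the continuous functions on any compact interval of $[0,\infty)$. Approximating $x^m$ in this span and using (1) proves (11). □

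### Appendix A.5. The Gaussian Formula: Proof of Corollary 2

After expanding the square, the objective in [1, Equation (13)] is
$$\frac{q\sqrt\zeta}{2\gamma}+\frac{q\gamma\sqrt\zeta\,\sigma^2}2-\frac{q^2}4+\mathbb E\min_{\theta\in\mathbb V}\Big\{\frac{q\gamma\kappa\sqrt\zeta}2(\theta-\Theta_0)^2-q\sqrt\kappa\,H(\theta-\Theta_0)+\alpha\widetilde{\mathcal P}(\theta)\Big\}.$$
It is concave in $q$ and convex in $1/\gamma$, so its interior saddle points are its stationary points. Put $\chi=\mathbb E\eta'(Y)$, which lies in $(0,1)$ when $\mathbb V$ is bounded or $f$ is strongly convex. By the envelope theorem and (12), stationarity is equivalent to
$$t^2=\frac{\sigma^2+\kappa\mathsf R}{\zeta\kappa},\qquad\frac k{\zeta\kappa}+\frac\chi\zeta=1. \tag{A12}$$

For $\nu_{\rm MP}$, the number $g$ is the unique positive root of $1/g=\lambda+\zeta\kappa/(1+\kappa g)$. Thus $k=\zeta\kappa/(1+\kappa g)$. Differentiating in $\lambda$ gives
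$$g_2/g^2-1=g_2k^2/\zeta,\qquad g-\lambda g_2=g_2k^2/(\zeta\kappa).$$
Consequently, (9) is the first equation of (A12), and (6) gives the second.

Conversely, given (A12), set $g=\chi/k$ and $\lambda=(1-\chi)/g>0$. The second equation of (A12) shows that $g$ is the positive root above. Then (6) and (9) follow. Theorem 2 completes the proof. □

## Appendix B. Proofs of the Auxiliary Results

### Appendix B.1. Existence: Proof of Proposition 1

Let $m_1=\int x\,\nu(dx)>0$ and $\chi(\lambda,t)=\mathbb E\eta'(Y)=\mathbb E[H\widehat\Theta]/t$. Let $\Phi(\lambda,t)$ be the right side of (7) with $F$ replaced by $\widehat\Theta-\chi tH-c\beta\Theta_0$. This replacement has no effect when $\chi=c$. Both $\chi$ and $\Phi$ are continuous.

Since $|\chi t|\le L+U$, the function $\Phi$ is bounded in $t$, locally uniformly in $\lambda$. The first three terms of (7) have a nonnegative sum. By Cauchy–Schwarz,
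$$\Phi\ge\frac{\sigma_\epsilon^2}{c^2}\int\frac{x\,\nu(dx)}{(x+\lambda)^2}\ge\frac{\sigma_\epsilon^2}{m_1}=:t_0^2.$$
We compare $\chi$ and $c$ at points satisfying $t^2=\Phi(\lambda,t)$.

- As $\lambda\to\infty$, we have $k\to m_1$, $G/c\to I/m_1$ and $M\to I-J/m_1$, uniformly in $p$. Thus $\beta$ and $t$ stay bounded. Hence $\chi$ stays away from zero, while $c\to0$.
- As $\lambda\to0$ with $\nu(\{0\})=0$, we have $c\to1$. Since $0\le\eta'\le1$ and $\int\eta'=L+U$, we have $\chi\le\mathbb P(|t_0H|\le(L+U)/2)<1$.
- As $\lambda\to0$ with $\nu(\{0\})>0$, we have $c\to1-\nu(\{0\})\in(0,1)$ and $k=O(\lambda)$. By (A8) and $\|G\widehat X^\top\|\le\lambda^{-1/2}$, we get $|\beta|+t=O(\lambda^{-1/2})$. Thus $kY\to0$ in probability. Since $\widehat\Theta$ minimizes $f(\theta)+k\theta^2/2-kY\theta$, it converges to the unique minimizer of $f$. Hence $\chi\to0$.

At such points, therefore, $\chi<c$ for a sufficiently small $\lambda=\lambda_0$, and $\chi>c$ for a sufficiently large $\lambda=\lambda_1$. Let $\Pi$ be the projection onto $[\lambda_0,\lambda_1]$. For large $t_1$, the continuous map
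$$(\lambda,t)\mapsto\big(\Pi(\lambda+c-\chi),\sqrt\Phi\,\big)$$
sends $[\lambda_0,\lambda_1]\times[t_0,t_1]$ into itself. By Brouwer's theorem it has a fixed point. The inequalities above exclude $\lambda=\lambda_0$ and $\lambda=\lambda_1$. Hence $\chi=c$ and $t^2=\Phi$ at that point. □

### Appendix B.2. Noisy Features: Proof of Proposition 2

The norm $\|E\|$ has bounded moments of every order. Almost surely, it is eventually at most a constant.

*Diffuseness.* Let $Q$ be a product of factors $A^\top A'$ with $A,A'\in\{X,E\}$. By (A1), each entry of $Q-\mathbb EQ$ is $O(p^{-1/2})$ in every $L^q$. By the Borel–Cantelli lemma, $Q-\mathbb EQ$ is almost surely a flat sequence. Normalized traces concentrate in the same way.

We show by induction on the number of letters $E,E^\top$ that $\mathbb EQ$ is a fixed polynomial in $X^\top X$, up to $o(1)$ in operator norm. Integrate by parts in one such letter, which pairs it with each of the others.

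- A pairing of $E$ with $E^\top$ removes both letters and the segment between them. It multiplies the remaining word by $\sigma_e^2/p$ times the trace of that segment. This factor converges to a constant in every $L^q$, by cyclicity, the induction hypothesis and concentration.
- A pairing of two equal letters transposes the segment and contributes a factor $\sigma_e^2/p$. Its contribution is $O(1/p)$ in operator norm.

This completes the induction. Since $\{X^\top X\}$ is diffuse, so is $\{J,\widehat X^\top X\}$, almost surely. Also $\tau(J)\ge\zeta\sigma_e^2>0$, so $\nu\ne\delta_0$.

*Restricted injectivity.* Fix $\rho<1-\nu(\{0\})$. Since $J$ has rank at most $n$, we have $\rho<\zeta$. For a unit vector $d$, the Gaussian density bound gives $\mathbb P(\|\widehat Xd\|\le2\delta)\le(C\delta)^n$.

Let $C_0$ be an eventual bound on $\|\widehat X\|$. The unit vectors with at most $\rho p$ nonzero entries have a $(\delta/C_0)$-net of size at most $2^p(3C_0/\delta)^{\rho p}$. For small fixed $\delta$, the union bound over this net is exponentially small in $p$. Almost surely, therefore, $\|\widehat Xd\|\ge\delta\|d\|$ for all such sparse vectors and all large $p$. □
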